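# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR BLOCKWISE CORRELATION MATRIX ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, elementary proof that the closed-form estimator of a blockwise correlation matrix is asymptotically normal when the sample size $n$ and the dimension $p$ both diverge. Each estimated parameter is an average of sample correlations. A one-line identity shows that the linearization error of each sample correlation is $O(1/n)$ in mean absolute value. Averaging preserves this bound, and Lyapunov's theorem finishes the proof. No Taylor expansion, exponential inequality, or matrix norm estimate is used. The argument also removes the original restrictions on the growth of $p$ and on the block proportions. As by-products, we remove a logarithmic factor from the convergence rate of the covariance estimator and replace exponential tails by a finite fourth moment.

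## 1 INTRODUCTION

A blockwise correlation matrix describes $p$ variables in $K$ groups through only $K(K+1)/2$ correlations, while leaving all $p$ variances free. These variances are the obstacle to inference in high dimensions. Each must be estimated, and each estimate appears in a denominator.

Archakov & Hansen (2024) gave a consistent two-stage estimator for this model, based on the group means of the standardized variables. The paper *Inferences on covariance matrix with block-wise correlation structure* (Anonymous, n.d.), called the source paper below, studies the same closed form under the name BCME. Its main result, Theorem 1, is asymptotic normality as $\min\{n,p\}\to\infty$. Its proof, the only one known to us, applies a second-order Taylor expansion jointly in the sample variances and covariances. Three remainder terms are then controlled by a Frobenius norm estimate and a bound on the largest of the $p$ variance errors. The latter rests on a lemma of Fan et al. (2011) and the Bernstein-type inequality of Merlevède et al. (2011), and it restricts the growth of $p$.

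The linearization of a single sample correlation is classical, and its linear term is the influence function found in Devlin et al. (1975). The idea of using the boundedness of a statistic to control moments in the delta method goes back at least to Cramér (1946, Section 27.7). Pinelis & Molzon (2016) use a local quadratic bound on the remainder to obtain Berry–Esseen bounds for Pearson's coefficient. Heiny et al. (2026, equation (4.6)) use the same linear term for the largest correlation in an equicorrelated population, with an error that grows with $\log p$.

In this paper, we linearize one pair of variables at a time and take expectations before averaging over pairs. This works because an exact identity, which contains no random denominator, bounds the remainder for every sample, however poorly the variances are estimated. The $p$ variance estimates therefore never need to be controlled simultaneously. The linear term is then written as a quadratic form, as in the source paper, and is handled by Lyapunov's theorem.

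Section 2 gives the model, the estimator, and the results, and Section 3 concludes. Appendices A and B contain the entire proof of the main theorem. Appendices C and D prove the two by-products and are not needed for it.

## 2 BLOCKWISE CORRELATION MATRIX ESTIMATION

### 2.1 Basic notations and definition

Consider i.i.d. centered vectors $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^p$ with covariance matrix $\boldsymbol\Sigma=\boldsymbol\Lambda\boldsymbol R\boldsymbol\Lambda$. Here $\boldsymbol R=(R_{jh})$ is their correlation matrix and $\boldsymbol\Lambda=\mathrm{diag}(\sigma_1,\dots,\sigma_p)$ with $\sigma_j>0$. Put
$$\tilde{\mathbf y}_i=\boldsymbol\Lambda^{-1}\mathbf y_i,\qquad M=\max_j\mathbb E\,\tilde y_{ij}^4 .$$

Known groups $\mathbb S_1,\dots,\mathbb S_K$ of sizes $p_k\ge2$ partition $\{1,\dots,p\}$. The matrix $\boldsymbol R$ is blockwise, meaning that $R_{jh}=\rho_{k_1k_2}$ whenever $j\in\mathbb S_{k_1}$, $h\in\mathbb S_{k_2}$, and $j\ne h$.

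Number the pairs $(k_1,k_2)$ with $k_1\ge k_2$ by $l=1,\dots,L=K(K+1)/2$, column by column. Write $\rho_l=\rho_{k_1k_2}$ and $\boldsymbol\rho=(\rho_1,\dots,\rho_L)^\top$. The symbol $\mathrm{avg}_l$ denotes the arithmetic mean over
$$\{(j,h):\ j\in\mathbb S_{k_1},\ h\in\mathbb S_{k_2},\ j\ne h\}.$$

Let $\mathbf e_k\in\mathbb R^p$ be the indicator vector of $\mathbb S_k$, and put $\boldsymbol E_k=\mathrm{diag}(\mathbf e_k)$ and $\boldsymbol D_{k_1k_2}=\mathbf e_{k_1}\mathbf e_{k_2}^\top$. The limiting covariance is expressed through the symmetric matrices $\boldsymbol A_l=(A^{(l)}_{jh})=\boldsymbol R^{1/2}\boldsymbol B_l\boldsymbol R^{1/2}$, where
$$
\boldsymbol B_l=\begin{cases}
\dfrac{\boldsymbol D_{kk}-\boldsymbol E_k}{p_k(p_k-1)}-\rho_l\dfrac{\boldsymbol E_k}{p_k}, & k_1=k_2=k,\\[3mm]
\dfrac{\boldsymbol D_{k_1k_2}+\boldsymbol D_{k_2k_1}}{2p_{k_1}p_{k_2}}-\dfrac{\rho_l}{2}\Big(\dfrac{\boldsymbol E_{k_1}}{p_{k_1}}+\dfrac{\boldsymbol E_{k_2}}{p_{k_2}}\Big), & k_1>k_2 .
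\end{cases}\tag{1}
$$
These $\boldsymbol A_l$ are the matrices of the source paper. Finally, let $\boldsymbol\Psi\in\mathbb R^{p\times L}$ have entries $\Psi_{jl}=A^{(l)}_{jj}$.

### 2.2 The estimator as an average of sample correlations

Let $\hat\sigma_j^2=n^{-1}\sum_i y_{ij}^2$, $\hat y_{ij}=y_{ij}/\hat\sigma_j$, and $\hat z_{ik}=p_k^{-1}\sum_{j\in\mathbb S_k}\hat y_{ij}$. The BCME estimator $\hat{\boldsymbol\rho}$ has entries
$$
\hat\rho_{kk}=\frac{p_k\,n^{-1}\sum_i\hat z_{ik}^2-1}{p_k-1},\qquad
\hat\rho_{k_1k_2}=\frac1n\sum_i\hat z_{ik_1}\hat z_{ik_2}\quad(k_1>k_2).
$$
Write $r_{jh}=n^{-1}\sum_i\hat y_{ij}\hat y_{ih}$ for the sample correlations. Then $r_{jj}=1$, and $|r_{jh}|\le1$ by the Cauchy–Schwarz inequality. Expanding the products of group means gives, in both cases,
$$\hat\rho_l=\mathrm{avg}_l\,r_{jh}.\tag{2}$$
Let $\hat{\boldsymbol R}$ be the blockwise matrix with parameters $\hat{\boldsymbol\rho}$ and unit diagonal, and let $\hat{\boldsymbol\Sigma}=(\hat\sigma_j\hat\sigma_h\hat R_{jh})$.

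For discrete data, $\hat\sigma_j$ may vanish. In that case we set $\hat y_{ij}=1$ for all $i$, which preserves $r_{jj}=1$, $|r_{jh}|\le1$, and (2).

### 2.3 Asymptotic analysis

The source paper works under the following conditions, whose constants do not depend on $n$ or $p$.

**(C1)** (i) $\tilde{\mathbf y}_i=\boldsymbol R^{1/2}\boldsymbol\epsilon_i$, where the entries $\epsilon_{ij}$ are i.i.d. with mean 0 and variance 1.

(ii) There are $c_0,b_1>0$ and $\gamma_1\in(0,1]$ such that $\sigma_j\ge c_0$ and $P(|y_{ij}|>t)\le\exp\{-(t/b_1)^{\gamma_1}\}$ for all $j$ and all $t>0$.

**(C2)** With $\mu^{(4)}=\mathbb E\epsilon_{ij}^4$, the matrix
$$\boldsymbol{\mathcal Q}_p=2[\mathrm{tr}(\boldsymbol A_l\boldsymbol A_m)]_{L\times L}+(\mu^{(4)}-3)\boldsymbol\Psi^\top\boldsymbol\Psi$$
has a finite, positive definite limit $\boldsymbol{\mathcal Q}$ as $p\to\infty$.

**(C3)** $K$ is fixed, and each $p_k/p$ has a limit in $(0,1)$.

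Of Condition (C3), we use only that $K$ is fixed. In the main theorem, Condition (C1)(ii) enters only through the moment bound
$$
\mathbb E\,\tilde y_{ij}^6\le c_0^{-6}\int_0^\infty 6t^5e^{-(t/b_1)^{\gamma_1}}dt=:C<\infty,\qquad\text{so that } M\le C^{2/3}.\tag{3}
$$

**Theorem 1** *Let $K$ be fixed and let Conditions (C1) and (C2) hold. Then, along any sequence with $\min\{n,p\}\to\infty$,*
$$\sqrt n(\hat{\boldsymbol\rho}-\boldsymbol\rho)\xrightarrow{d}\mathcal N(\mathbf 0_L,\boldsymbol{\mathcal Q}).$$

Theorem 1 of the source paper is the special case in which (C3) and $(\log p)^{6/\gamma_1-1}=o(n)$ also hold. In that case our convention for $\hat\sigma_j=0$ is immaterial. Indeed, the Cauchy–Schwarz inequality gives $P(y_{ij}\ne0)\ge1/M$, so the convention is used with probability at most $pe^{-n/M}\to0$.

The same estimates bound the errors of the two matrix estimators in the Frobenius norm.

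**Theorem 2** *In the model of Section 2.1, for all $n$, $p$, and $K$,*
$$
p^{-2}\,\mathbb E\|\hat{\boldsymbol R}-\boldsymbol R\|_F^2\le\frac{12M}{n},\qquad
p^{-2}\,\mathbb E\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_F^2\le\frac{27M\max_j\sigma_j^4}{n}.
$$

Under (C1)(ii), both $M$ and $\max_j\sigma_j$ are bounded. Both errors, divided by $p$, are then $O_p(n^{-1/2})$ in the Frobenius norm, and hence in the spectral norm. This contains Theorem 2 of the source paper, where the rate for $\hat{\boldsymbol\Sigma}$ is $\sqrt{\log p/n}$.

At the cost of one truncation, the tail condition can also be dropped.

**Proposition 1** *Theorem 1 holds without Condition (C1)(ii) if the law of $\epsilon_{ij}$ does not depend on $(n,p)$ and $\mu^{(4)}<\infty$.*

## 3 CONCLUSION AND REMARKS

Asymptotic normality of the BCME estimator reduces to an inequality about two variables. The dimension plays no role in the remainder, because an average is bounded in $L^1$ by the largest $L^1$ norm of its terms, whatever their number and dependence. The moment bound for the linear term is also uniform in $p$. It therefore gives the joint limit in $(n,p)$ directly, whereas Lemma 1 of the source paper checks Lindeberg's condition as an iterated limit.

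We have taken the groups as known, as the original main theorem does. If estimated labels are all correct with probability tending to one, the resulting estimator equals $\hat{\boldsymbol\rho}$ with probability tending to one and has the same limit law. We do not revisit the selection of $K$ or the clustering step.

## REFERENCES

Anonymous. Inferences on covariance matrix with block-wise correlation structure. Manuscript under double-blind review, n.d.

Ilya Archakov and Peter Reinhard Hansen. A canonical representation of block matrices with applications to covariance and correlation matrices. *Review of Economics and Statistics*, 106(4):1099–1113, 2024.

Song Xi Chen, Li-Xin Zhang, and Ping-Shou Zhong. Tests for high-dimensional covariance matrices. *Journal of the American Statistical Association*, 105(490):810–819, 2010.

Harald Cramér. *Mathematical Methods of Statistics*. Princeton University Press, 1946.

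Susan J. Devlin, R. Gnanadesikan, and J. R. Kettenring. Robust estimation and outlier detection with correlation coefficients. *Biometrika*, 62(3):531–545, 1975.

Jianqing Fan, Yuan Liao, and Martina Mincheva. High-dimensional covariance matrix estimation in approximate factor models. *Annals of Statistics*, 39(6):3320–3356, 2011.

Johannes Heiny, Tiefeng Jiang, Tuan Pham, and Yongcheng Qi. Maximum of sparsely equicorrelated Gaussian fields and applications. *arXiv:2603.05306*, 2026.

Florence Merlevède, Magda Peligrad, and Emmanuel Rio. A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probability Theory and Related Fields*, 151:435–474, 2011.

Iosif Pinelis and Raymond Molzon. Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. *Electronic Journal of Statistics*, 10(1):1001–1063, 2016.

## APPENDIX

## A ONE TECHNICAL LEMMA

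**Lemma 1** *Let $(u_i,v_i)$, $i=1,\dots,n$, be i.i.d. pairs with $\mathbb Eu_i^2=\mathbb Ev_i^2=1$, $\mathbb Eu_iv_i=\rho$, and $\mathbb Eu_i^4,\mathbb Ev_i^4\le M$. Define $a,b\ge0$ and $s$ by*
$$a^2=\frac1n\sum_iu_i^2,\qquad b^2=\frac1n\sum_iv_i^2,\qquad s=\frac1n\sum_iu_iv_i,$$
*and let $r\in[-1,1]$ be a random variable with $s=rab$. Then*
$$\mathbb E\Big|r-\rho-\Big\{s-\frac\rho2(a^2+b^2)\Big\}\Big|\le\frac{12M}{n}.$$

*Proof.* Since $s=rab$, we have the identity
$$
r-\rho-\Big\{s-\frac\rho2(a^2+b^2)\Big\}=(r-\rho)(1-ab)+\frac\rho2(a-b)^2.\tag{4}
$$
Let $d=\max\{|a^2-1|,|b^2-1|,|s-\rho|\}$. Because $ab$ lies between $a^2$ and $b^2$, and $|r|\le1$,
$$
|1-ab|\le d,\qquad |r-\rho|=|r(1-ab)+s-\rho|\le2d.\tag{5}
$$
Also $|a-b|\le|a-1|+|b-1|\le|a^2-1|+|b^2-1|\le2d$. As $|\rho|\le1$, the right side of (4) is at most $4d^2$ in absolute value. Each of $a^2-1$, $b^2-1$, and $s-\rho$ is a mean of $n$ i.i.d. centered variables of variance at most $M$. Hence $\mathbb Ed^2\le3M/n$. ∎

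## B PROOF OF THEOREM 1

Step I replaces $\hat{\boldsymbol\rho}-\boldsymbol\rho$ by a mean of i.i.d. vectors, and Step II finds the limit law of that mean.

**Step I.** Define $\mathbf w_i=(w_{i1},\dots,w_{iL})^\top$ by
$$
w_{il}=\mathrm{avg}_l\Big\{\tilde y_{ij}\tilde y_{ih}-\frac{\rho_l}2(\tilde y_{ij}^2+\tilde y_{ih}^2)\Big\}.\tag{6}
$$
Every pair in this average has correlation $\rho_l$, so the i.i.d. vectors $\mathbf w_i$ are centered. Apply Lemma 1 to each pair, with $(u_i,v_i)=(\tilde y_{ij},\tilde y_{ih})$ and $r=r_{jh}$. By (2) and the triangle inequality,
$$
\mathbb E\Big|\hat\rho_l-\rho_l-\frac1n\sum_iw_{il}\Big|\le\frac{12M}{n}.
$$
Since $L$ is fixed and $M$ is bounded, Markov's inequality gives
$$
\sqrt n(\hat{\boldsymbol\rho}-\boldsymbol\rho)=n^{-1/2}\sum_i\mathbf w_i+o_p(1).\tag{7}
$$

**Step II.** We first compute $\mathrm{Cov}(\mathbf w_i)$. The formula is standard (see Chen et al., 2010), and we include its derivation. The two terms of (6) are the quadratic forms in $\tilde{\mathbf y}_i$ of the two terms of (1). Thus $w_{il}=\tilde{\mathbf y}_i^\top\boldsymbol B_l\tilde{\mathbf y}_i=\boldsymbol\epsilon_i^\top\boldsymbol A_l\boldsymbol\epsilon_i$. Since $\mathrm{tr}(\boldsymbol A_l)=\mathbb Ew_{il}=0$,
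$$
w_{il}=\sum_jA^{(l)}_{jj}(\epsilon_{ij}^2-1)+2\sum_{j<h}A^{(l)}_{jh}\epsilon_{ij}\epsilon_{ih}.
$$
The variables $\epsilon_{ij}^2-1$ and $\epsilon_{ij}\epsilon_{ih}$ $(j<h)$ are pairwise uncorrelated, with variances $\mu^{(4)}-1$ and $1$, respectively. Therefore
$$
\mathrm{Cov}(w_{il},w_{im})=(\mu^{(4)}-1)\sum_jA^{(l)}_{jj}A^{(m)}_{jj}+4\sum_{j<h}A^{(l)}_{jh}A^{(m)}_{jh}=(\boldsymbol{\mathcal Q}_p)_{lm}.
$$

Next, (6) gives $|w_{il}|\le\mathrm{avg}_l(\tilde y_{ij}^2+\tilde y_{ih}^2)$, so $\mathbb E|w_{il}|^3\le8C$ by Minkowski's inequality and (3). Fix a nonzero $\boldsymbol\xi\in\mathbb R^L$. By (C2), $\mathrm{Var}(\boldsymbol\xi^\top\mathbf w_i)\to\boldsymbol\xi^\top\boldsymbol{\mathcal Q}\boldsymbol\xi>0$, while
$$\sum_i\mathbb E|n^{-1/2}\boldsymbol\xi^\top\mathbf w_i|^3\le 8C\|\boldsymbol\xi\|_1^3\,n^{-1/2}\to0 .$$
These are the hypotheses of Lyapunov's central limit theorem for triangular arrays. It yields $n^{-1/2}\sum_i\boldsymbol\xi^\top\mathbf w_i\xrightarrow{d}\mathcal N(0,\boldsymbol\xi^\top\boldsymbol{\mathcal Q}\boldsymbol\xi)$. The Cramér–Wold device and (7) complete the proof. ∎

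## C PROOF OF THEOREM 2

Fix $(j,h)$, allowing $j=h$, and take $a,b,d$ from Appendix A for $(u_i,v_i)=(\tilde y_{ij},\tilde y_{ih})$. By (5), $\mathbb E(r_{jh}-R_{jh})^2\le4\,\mathbb Ed^2\le12M/n$. This holds for all pairs, so (2) and Jensen's inequality give $\mathbb E(\hat R_{jh}-R_{jh})^2\le12M/n$.

For the covariance matrix, $\hat\sigma_j\hat\sigma_h=\sigma_j\sigma_h\,ab$ and $|\hat R_{jh}|\le1$. Hence
$$
|\hat\Sigma_{jh}-\Sigma_{jh}|=\sigma_j\sigma_h\big|(ab-1)\hat R_{jh}+\hat R_{jh}-R_{jh}\big|\le\sigma_j\sigma_h\big(d+|\hat R_{jh}-R_{jh}|\big).
$$
The right side has $L^2$ norm at most $3\sigma_j\sigma_h\sqrt{3M/n}$. Summing the mean squared errors over the $p^2$ entries proves both bounds. ∎

## D PROOF OF PROPOSITION 1

For i.i.d. centered variables $\eta_h$ and a unit vector $(c_h)$, put $\kappa=\sum_hc_h^4\le1$. Then
$$
\mathbb E\Big(\sum_hc_h\eta_h\Big)^4=\kappa\,\mathbb E\eta_1^4+3(1-\kappa)(\mathbb E\eta_1^2)^2\le3\,\mathbb E\eta_1^4.\tag{8}
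$$
The rows of $\boldsymbol R^{1/2}$ are unit vectors, so $M\le3\mu^{(4)}$. Step I and the covariance calculation of Appendix B therefore remain valid. It suffices to show that $w_{il}^2$ is uniformly integrable over $(n,p)$. Then $\boldsymbol\xi^\top\mathbf w_i$ satisfies Lindeberg's condition, which replaces Lyapunov's.

For $T>0$, let $\epsilon'_{ij}$ be $\epsilon_{ij}\mathbf 1_{\{|\epsilon_{ij}|\le T\}}$ minus its mean, and let $\epsilon''_{ij}=\epsilon_{ij}-\epsilon'_{ij}$. By dominated convergence, $\delta_T:=\mathbb E(\epsilon''_{ij})^4\to0$ as $T\to\infty$. Put $\mathbf y'=\boldsymbol R^{1/2}\boldsymbol\epsilon_i'$ and $\mathbf y''=\boldsymbol R^{1/2}\boldsymbol\epsilon_i''$. Then $|w_{il}|\le U+V$, where
$$
U=2\,\mathrm{avg}_l\{(y'_j)^2+(y'_h)^2\},\qquad V=2\,\mathrm{avg}_l\{(y''_j)^2+(y''_h)^2\}.
$$
Since $|\epsilon'_{ij}|\le2T$, Hoeffding's inequality gives $P(|y'_j|>t)\le2e^{-t^2/(8T^2)}$. Thus $\mathbb EU^3\le C_T$ for a constant depending only on $T$. By (8), $\mathbb EV^2\le48\delta_T$. Separating the cases $U\ge V$ and $U<V$, we obtain
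$$
\mathbb E\big[w_{il}^2\mathbf 1_{\{|w_{il}|>t\}}\big]\le4\,\mathbb E\big[U^2\mathbf 1_{\{U>t/2\}}\big]+4\,\mathbb EV^2\le\frac{8C_T}{t}+192\,\delta_T .
$$
This bound does not depend on $n$ or $p$. Letting $t\to\infty$ and then $T\to\infty$ proves uniform integrability. ∎
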